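# Automatic moment convergence of asymptotically linear estimators after recursive clipping

Claude

*Autonomous unpublished manuscript*

**Abstract** Convergence of moments of an estimator is usually verified model by model, under strong integrability conditions. We show that, for asymptotically linear estimators with a normal limit, these conditions can be exchanged for a modification on an event of vanishing probability. The modification refits the estimator on nested blocks and clips the results recursively. It uses no model, no influence function and no rate for the remainder. For i.i.d. data, and for stationary data whose β-mixing coefficients decay faster than every power, the modified estimator satisfies the polynomial type large deviation inequality of every order, and all its moments converge. Two counterexamples mark the limits: asymptotic normality cannot replace asymptotic linearity, and the mixing rate $g^{-a}$ guarantees exactly the moments of order below $2a$. As an application, we expand the mean squared prediction error of modified sparse-bridge, SCAD and Seamless-$L_0$ estimators with oracle tuning, assuming only second moments of the covariates and of the homoscedastic noise.

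**Keywords** Moment convergence · Large deviation inequality · Asymptotic linearity · Regularized least-squares estimation · Subsampling

## 1 Introduction

Consider observations from the regression model

$$Y_i=\theta_0^\top X_i+\epsilon_i,\qquad i=1,\dots,n,\tag{1}$$

with $\theta_0\in\mathbb R^p$ and $p$ fixed, and let $\hat\theta_n$ minimize

$$Z_n(\theta)=\sum_{i=1}^n(Y_i-\theta^\top X_i)^2+\sum_{j=1}^p\mathfrak p_n(\theta_j).\tag{2}$$

For the usual sparse penalties, $\hat w_n:=\sqrt n(\hat\theta_n-\theta_0)$ converges in law to a degenerate normal vector $\hat w_0$. Prediction errors and the bias corrections of information criteria are expectations, so they call for the stronger statement

$$E[f(\hat w_n)]\to E[f(\hat w_0)]\tag{3}$$

for continuous $f$ of polynomial growth. The standard route to (3) is the *polynomial type large deviation inequality* (PLDI) of Yoshida (2011):

$$\sup_{r>0}\sup_n r^LP(|\hat w_n|\ge r)<\infty.\tag{4}$$

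Shimizu (2017) obtained (4) for sparse regularized estimators when the parameter space is compact and the noise and covariates have moments of all orders.

Some assumptions of this kind are needed for $\hat\theta_n$ itself. Take $p=1$, no penalty, Gaussian noise, and independent i.i.d. covariates with $P(|X_1|\le t)\sim1/\log(1/t)$ as $t\downarrow0$. The least-squares estimator then has infinite mean squared error for every $n$. Moment convergence has therefore been established separately for different classes of estimators; see Ibragimov and Has'minskii (1981), Findley and Wei (2002), Chan and Ing (2011) and Yoshida (2011).

We ask whether the extra conditions are still needed when $\hat\theta_n$ may be changed on an event whose probability tends to zero. Let $\hat\theta_n$ now be any estimator based on a stationary sequence $(\xi_i)$. We call it *asymptotically linear* if

$$\hat w_n=\mu+\frac1{\sqrt n}\sum_{i=1}^n\psi_i+o_p(1),\qquad \frac1{\sqrt n}\sum_{i=1}^n\psi_i\xrightarrow{\mathcal L}N_p(0,\Sigma),\tag{5}$$

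where $(\xi_i,\psi_i)$ is stationary, $\mu$ is constant and $\Sigma$ may be singular. From refits of $\hat\theta_n$ on subsamples we construct one estimator $\check\theta_n$ with the following property. Under every i.i.d. or superpolynomially β-mixing law for which (5) holds,

$$P(\check\theta_n=\hat\theta_n)\to1,$$

and $\check\theta_n$ satisfies (3) and (4) for all orders. Nothing is assumed about a contrast function, higher moments, or the speed of the $o_p(1)$ term. For independent data we also obtain Gaussian moderate deviations in any zone $o(\sqrt n)$ fixed in advance. The conclusions concern $\check\theta_n$ and not $\hat\theta_n$, and the constants depend on the law of the data.

Let us compare this with earlier work. Particular estimators have long been altered to make their moments finite (Fuller 1977). For the mean, sub-Gaussian estimators exist under finite variance (Catoni 2012; Devroye et al. 2016), and robustness can be combined with efficiency (Minsker and Ndaoud 2021). Taking a median of block estimates improves the tails of a general estimator (Nemirovsky and Yudin 1983; Minsker 2015; Hsu and Sabato 2016), but it changes the limit law. To merge a growing number of blocks without bias, one uses a rate in the normal approximation (Minsker 2019). Our difficulty is that (5) provides no rate. Indeed, Sect. 3.3 shows that asymptotic normality alone does not allow a modification with the stated property. We know of no earlier result that covers all estimators satisfying (5).

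Several ingredients are borrowed. Comparing an estimator with the average of its half-sample versions goes back to Quenouille (1949), and Hartigan (1975) related the additivity of subsample values to asymptotic normality. Corrections are telescoped over dyadic scales in multilevel Monte Carlo (Giles 2008). Our update has the form of centered clipping (Karimireddy et al. 2021), and its radius is calibrated by subsampling (Politis and Romano 1994).

Section 2 contains the construction and the main theorems. Section 3 gives applications and the two counterexamples.

We close this section by recording two tools. Let $\beta_n(g)$ be the maximum over $k$ of the total variation distance between the joint law of $(\xi_i)_{1\le i\le k}$ and $(\xi_i)_{k+g\le i\le n}$ and the product of their laws. For stationary data put $\beta(g)=\sup_n\beta_n(g)$.

**(T1)** The joint law of the data on $j$ intervals at mutual distance at least $g$ is within $(j-1)\beta_n(g)$ of the product law in total variation. This follows by induction on $j$.

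**(T2)** (Dembo and Zeitouni 1998, Theorems 2.3.6 and 4.2.13.) Suppose that $r_n\to\infty$ and $r_n^{-2}\log E[\exp(r_nt^\top U_n)]\to t^\top\Sigma t/2$ for all $t\in\mathbb R^p$. Then $U_n/r_n$ obeys the large deviation principle with speed $r_n^2$ and rate function

$$\Lambda^*(x)=\sup_t\,(t^\top x-t^\top\Sigma t/2).$$

So does $U_n'/r_n$, provided that $r_n^{-2}\log P(|U_n'-U_n|>\delta r_n)\to-\infty$ for all $\delta>0$.

## 2 Moment convergence

### 2.1 The modified estimator

To cover fixed designs and local alternatives, we allow the law of $\xi_1,\dots,\xi_n$ and the target $\theta_0$ to depend on $n$, with $\theta_0$ bounded. For each interval $I\subset\{1,\dots,n\}$ we are given an $\mathbb R^p$-valued statistic $T(I)$ of $(\xi_i)_{i\in I}$. We write $I_0=\{1,\dots,n\}$ and $\hat\theta_n=T(I_0)$.

Fix $\eta\in(0,1/50]$ and put $\alpha=\eta/(2\cdot10^7)$; the numerical constants are not optimized. Choose integers $D=D_n$ such that $K=K_n=2^D$ satisfies

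$$K/\log n\to\infty,\qquad K/n\to0.$$

For $0\le d\le D$ let

$$x_d=\frac n{2^d},\qquad m_d=\Big\lfloor x_d\Big(1+\frac1{\log n}-\frac1{\log x_d}\Big)\Big\rfloor .$$

Then $m_0=n$, and $m_d/x_d\to1$ uniformly in $d$.

We form a binary tree of intervals with root $I_0$. A node $I$ of depth $d<D$ has length $m_d$. Its children $I'$ and $I''$ consist of its first and its last $m_{d+1}$ elements. The $K$ nodes of depth $D$ are the leaves. The distance between $I'$ and $I''$ is

$$m_d-2m_{d+1}+1\ge\frac{x_d\log2}{(\log x_d)^2},$$

which tends to infinity uniformly in $d$. For large $n$, distinct nodes of equal depth are therefore at distance at least $g_n=\lceil n/(K\log^2n)\rceil$. Put $\bar\beta_n=K\beta_n(g_n)$.

The estimator is computed in three steps.

1. Let $\bar\theta$ be the coordinatewise median of $T(I)$ over the leaves. Let $\hat\tau$ be the smallest $\tau\ge1$ such that, at each of the depths $D$ and $D-2$, the proportion of nodes with $\sqrt{x_D}\,|T(I)-\bar\theta|>\tau$ is at most $\alpha$. Put $\hat\kappa=32\hat\tau$.
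2. Put $S(I)=\bar\theta$ at the leaves. At a node of depth $d<D$, let $S(I)$ be the point nearest to $T(I)$ in the closed ball with center $\{S(I')+S(I'')\}/2$ and radius $\hat\kappa/\sqrt{x_d}$.
3. Let $\check\theta_n$ be the point nearest to $S(I_0)$ in $\{\theta:|\theta|\le\log n\}$.

For the finitely many $n$ at which the tree is undefined or $D<2$, set $\check\theta_n=0$. The procedure takes $2K-1$ fits. Writing $\check w_n=\sqrt n(\check\theta_n-\theta_0)$, we always have

$$|\check w_n|=O(\sqrt n\log n).\tag{6}$$

For a node of depth $d$ define

$$W(I)=\sqrt{x_d}\,(T(I)-\theta_0),\qquad R(I)=W(I)-\frac{W(I')+W(I'')}{\sqrt2}.$$

Below, $I_n$ denotes a node of the $n$th tree. We use the following conditions.

**[A1]** There is a law $\nu$ such that $W(I_n)\xrightarrow{\mathcal L}\nu$ for every sequence of nodes.

**[A2]** $\nu=N_p(\mu,\Sigma)$, and $R(I_n)\xrightarrow{P}(1-\sqrt2)\mu$ for every sequence of non-leaf nodes.

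**[A3]** For a given $q>0$, $(\sqrt n\log n)^q\bar\beta_n\to0$.

For stationary data, [A1] and [A2] follow from (5), as shown in Corollary 1. For independent data, $\bar\beta_n=0$. Let $\mathcal C_q$ be the class of continuous $f$ for which $f(x)/(1+|x|^q)$ is bounded.

### 2.2 Polynomial type large deviation inequality

The first theorem allows an arbitrary limit law.

**Theorem 1** *Assume* [A1] *and* [A3].

(a) *There are $c,C>0$ such that, for all $n$ and $r>0$,*

$$P(|\check w_n|\ge r)\le C\big(e^{-cr^2}+e^{-cK}+\bar\beta_n\big).\tag{7}$$

*Moreover, $\check w_n$ satisfies the PLDI* (4) *with $L=q$, and $(|\check w_n|^q)$ is uniformly integrable.*

(b) $\limsup_nP(\check\theta_n\ne\hat\theta_n)\le\eta$.

(c) *If $\int|x|^qd\nu<\infty$ and $f\in\mathcal C_q$, then*

$$\lim_{\eta\downarrow0}\limsup_n\Big|E[f(\check w_n)]-\int f\,d\nu\Big|=0.$$

The proof rests on three lemmas, all stated under [A1] and [A3]. Define

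$$M=\min\{t\ge0:\nu(|x|>t)\le\alpha/2\},\qquad M_0=\min\{t\ge0:\nu(|x|>t)\le2\alpha\},$$

$$M_1=\max(8,M_0+1),\qquad \kappa_*=32(1+\sqrt p)(M+1).$$

Call $(v,\kappa)\in\mathbb R^p\times\mathbb R$ *admissible* if $4M_1\le\kappa\le\kappa_*$ and $|v|\le\kappa/4$. For instance, $(0,\kappa_*)$ is admissible.

Given a pair $(v,\kappa)$, define $V=V^{v,\kappa}$ as follows. At the leaves $V(I)=v$. At other nodes, $V(I)$ is the point nearest to $W(I)$ in the closed ball of radius $\kappa$ around

$$A(I)=\frac{V(I')+V(I'')}{\sqrt2}.$$

For a non-random pair, $V(I)$ depends only on the data in $I$. It is continuous in $(v,\kappa)$, so suprema over admissible pairs are measurable. Step 2 is this recursion for the pair $(\hat v,\hat\kappa)$, where $\hat v=\sqrt{x_D}(\bar\theta-\theta_0)$ and $V(I)=\sqrt{x_d}(S(I)-\theta_0)$.

By construction,

$$|V(I)-A(I)|\le\kappa,\qquad |V(I)-W(I)|=\big(|A(I)-W(I)|-\kappa\big)_+ .\tag{8}$$

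Iterating the first relation gives, for $d\le D$,

$$\Big|V(I_0)-2^{-d/2}\sum_{\mathrm{depth}(I)=d}V(I)\Big|\le\kappa\sum_{j<d}2^{j/2}\le3\kappa2^{d/2}.\tag{9}$$

**Lemma 1** *For large $n$ there is an event $\mathcal G_n$, with $P(\mathcal G_n^c)\le Ce^{-cK}+2\bar\beta_n$, on which $(\hat v,\hat\kappa)$ is admissible and $\check w_n=V^{\hat v,\hat\kappa}(I_0)$.*

*Proof* Let $\mathcal G_n$ be the event that the empirical laws of the $W(I)$ at depths $D$ and $D-2$ are both at Prokhorov distance less than $\alpha/2$ from $\nu$. This Prokhorov ball contains a set

$$\Big\{Q:\ \max_{j\le k}\Big|\int f_j\,dQ-\int f_j\,d\nu\Big|<2\delta\Big\}$$

with $\delta>0$ and bounded continuous $f_1,\dots,f_k$. By [A1], for large $n$ we have $|E[f_j(W(I))]-\int f_jd\nu|<\delta$ for all $j$ and all nodes. Hoeffding's inequality and (T1) give the probability bound.

Now work on $\mathcal G_n$. At either depth, the proportion of nodes with $|W(I)|>M+1$ is at most $\alpha$. Hence $|\hat v|\le\sqrt p(M+1)$. The deviations used in Step 1 are $|W(I)-\hat v|$ at depth $D$ and $|W(I)/2-\hat v|$ at depth $D-2$. It follows that $\hat\kappa\le\kappa_*$.

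In the other direction, the definition of $\hat\tau$ gives

$$\nu(|x-\hat v|>\hat\tau+1)\le2\alpha,\qquad\nu(|x-2\hat v|>2\hat\tau+1)\le2\alpha .$$

Some $x$ lies outside both sets. Since $\hat\tau\ge1$, this yields $|\hat v|\le5\hat\tau$. The first inequality then yields $M_0\le7\hat\tau$, so $M_1\le8\hat\tau=\hat\kappa/4$. Thus the pair is admissible.

Finally, (9) with $d=D$ gives $|V(I_0)|\le4\kappa_*\sqrt K=o(\sqrt n)$. Step 3 therefore has no effect for large $n$. □

Next we introduce the function

$$\Phi(x)=\exp\{(x+3)^2/4\}\,1(x>1/4).$$

**Lemma 2** *Let $x,y,z\ge0$ and $s=(y+z)/\sqrt2$. If $x\le\max(1/4,s-1/2)$, then*

$$\Phi(x)\le\tfrac38\{\Phi(y)+\Phi(z)\}+\Phi(y)\Phi(z).$$

*If only $x\le s+1$, the same inequality holds with $e^{15}$ added on the right.*

*Proof* We may assume $x>1/4$ and $y\ge z$. In both cases $x\le s+1$. If $z>1/4$, then

$$x+3\le s+4\le\{(y+3)+(z+3)\}/\sqrt2,$$

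and so $\Phi(x)\le\Phi(y)\Phi(z)$.

Let $z\le1/4$. It suffices to show that $(y-x)(x+y+6)\ge4\log(8/3)=3.923\ldots$, because this gives $\Phi(x)\le\frac38\Phi(y)$. In the first case, $y\ge\sqrt2(x+1/2)-1/4\ge x+0.56$, so the product is at least $0.56\times7.06>3.95$. In the second case we may assume $\Phi(x)>e^{15}$, whence $x>4.745$. Then $y\ge\sqrt2(x-1)-1/4\ge x+0.3$, and the product exceeds $4.5$. □

Call a node *bad* if $|W(I)|>M_1$. Put $N(I)=1/4$ at the leaves. At other nodes, with $s=\{N(I')+N(I'')\}/\sqrt2$, put

$$N(I)=\begin{cases}s+1&\text{if $I$ is bad},\\ \max(1/4,\ s-1/2)&\text{otherwise}.\end{cases}$$

Let $\mathcal E(I)$ be the event that $I$ is bad or that $\max\{N(I'),N(I'')\}>1/4$.

**Lemma 3** *For every admissible pair, $|V(I)|\le\kappa N(I)$, and at non-leaf nodes $V(I)=W(I)$ outside $\mathcal E(I)$. For large $n$, each node carries a variable $\Omega(I)\in[0,1]$ such that*

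$$E[1-\Omega(I)]\le\bar\beta_n,\qquad E[\Omega(I)\Phi(N(I))]\le u_0:=24e^{15}\alpha.\tag{10}$$

*Consequently, for large $n$ and all $x\ge1/4$,*

$$P(N(I)>x)\le u_0e^{-(x+3)^2/4}+\bar\beta_n,\qquad P(\mathcal E(I))\le\eta.\tag{11}$$

*Proof* We prove the first bound by induction from the leaves. It gives $|A(I)|\le\kappa s$, so $|V(I)|\le\kappa(s+1)$ by (8). If $I$ is not bad, then $|W(I)|\le\kappa/4$, and (8) gives

$$|V(I)|\le\kappa/4+\kappa(s-3/4)_+=\kappa N(I).$$

Outside $\mathcal E(I)$ we have $|A(I)-W(I)|\le(\sqrt2+1)\kappa/4<\kappa$, so $V(I)=W(I)$.

For a non-leaf node, let $Q_I$ be the joint law of the data in $I'$ and $I''$, and let $Q_I^\otimes$ be the product of its marginals. Evaluate the density $\omega_I=d(Q_I\wedge Q_I^\otimes)/dQ_I$ at these data. Then $E[1-\omega_I]\le\beta_n(g_n)$, and $E[\omega_IF]\le\int F\,dQ_I^\otimes$ for every nonnegative function $F$ of these data.

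Set $\Omega=1$ at the leaves and $\Omega(I)=\omega_I\Omega(I')\Omega(I'')$ elsewhere. There are fewer than $K$ non-leaf nodes, which proves the first part of (10).

By [A1], for large $n$ every node is bad with probability at most $3\alpha$. Write $u(I)=E[\Omega(I)\Phi(N(I))]$. Lemma 2 gives

$$u(I)\le\tfrac38\{u(I')+u(I'')\}+u(I')u(I'')+u_0/8 .$$

Note that this allows arbitrary dependence between the badness of $I$ and its descendants. Since $u=0$ at the leaves and $u_0\le1/8$, induction gives $u(I)\le u_0$.

Markov's inequality now proves the first part of (11). Taking $x=1/4$, we get $P(\mathcal E(I))\le3\alpha+u_0/7+2\bar\beta_n$. This is less than $2\cdot10^7\alpha=\eta$ for large $n$. □

*Proof of Theorem 1* On $\mathcal G_n$ we have $|\check w_n|\le\kappa_*N(I_0)$. Lemmas 1 and 3 give (7) for large $n$, and a larger $C$ covers the remaining $n$. Further,

$$(\sqrt n\log n)^q(e^{-cK}+\bar\beta_n)\to0.\tag{12}$$

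The other claims in (a) follow from (6), (7) and (12). Part (b) holds because $\check w_n=\hat w_n$ on $\mathcal G_n\setminus\mathcal E(I_0)$.

For (c), take a continuous $\chi$ with $1(|x|\le M_1)\le\chi(x)\le1(|x|\le M_1+1)$, and let $F_n=|f(\check w_n)-(f\chi)(\hat w_n)|$. This variable vanishes on $\mathcal G_n\setminus\mathcal E(I_0)$. On $\mathcal G_n$ it is at most $C_f\kappa_*^q\{1+\Phi(N(I_0))\}$, where $C_f$ depends only on $f$ and $q$. Write $1=\Omega(I_0)+\{1-\Omega(I_0)\}$ and use (6) and (10)–(12) to obtain

$$\limsup_nE[F_n]\le C_f\kappa_*^q(\eta+u_0).$$

The right side tends to zero with $\eta$, since $\int|x|^qd\nu<\infty$ implies $\alpha M^q\to0$. Finally, $E[(f\chi)(\hat w_n)]\to\int f\chi\,d\nu$ by [A1], and $\int|f|(1-\chi)\,d\nu\to0$ as $\eta\downarrow0$ because $\nu(|x|>M_1)\le2\alpha$. □

### 2.3 Agreement with the original estimator

Under [A2] the probability of a modification tends to zero, although $\eta$ is fixed and the clipping radius stays bounded.

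**Theorem 2** *Assume* [A1]–[A3]. *Then, for every fixed $\eta\in(0,1/50]$,*

$$P(\check\theta_n=\hat\theta_n)\to1,\qquad E[f(\check w_n)]\to\int f\,dN_p(\mu,\Sigma)\quad(f\in\mathcal C_q).$$

We first prove the agreement at all nodes far from the leaves.

**Lemma 4** *Assume* [A1]–[A3], *and let $D-\mathrm{depth}(I_n)\to\infty$. With probability tending to one, $V^{v,\kappa}(I_n)=W(I_n)$ for all admissible pairs.*

*Proof* Fix $k\ge1$. Consider the descendants $J$ of $I_n$ in generations $0,\dots,k$, where generation $0$ is $I_n$ itself. For large $n$ none of them is a leaf. Let $\mathcal A_n$ be the event that $|R(J)|\le M_1$ in generations below $k$, and $N(J)+|W(J)|\le k$ in generation $k$.

Since $\nu(|x|\ge|\mu|)\ge1/2$, we have $|\mu|\le M_0$. Hence [A1], [A2] and (11) give

$$\limsup_nP(\mathcal A_n^c)\le C2^ke^{-ck^2},\tag{13}$$

with $c,C$ independent of $k$.

For an admissible pair put $\delta(J)=|V(J)-W(J)|/\kappa$. By Lemma 3 it vanishes outside $\mathcal E(J)$. On $\mathcal A_n$ it is at most $k$ in generation $k$. In earlier generations, (8) and $|R(J)|\le\kappa/4$ give

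$$\delta(J)\le\Big(\frac{\delta(J')+\delta(J'')}{\sqrt2}-\frac34\Big)_+ .\tag{14}$$

Define $H(J)=1_{\mathcal E(J)}$ in generation $k$, and in earlier generations define

$$H(J)=1_{\mathcal E(J)}\frac{H(J')+H(J'')}{\sqrt2}.$$

These variables do not depend on the pair. On $\mathcal A_n$, induction gives $\delta(J)\le kH(J)$, and (14) shows that $\delta(I_n)>0$ forces $kH(I_n)>3/4$.

Let $h_j$ be the largest value of $E[H(J)^4]$ in generation $j$, so that $h_k\le1$. Since $P(H(J)\ne0)\le\eta$, Hölder's inequality gives $E[H(J)^l]\le h_j^{l/4}\eta^{1-l/4}$ for $l=1,2,3$. The variables $H(J')$ and $H(J'')$ are bounded by $2^{k/2}$, and their joint law is within $o(1)$ of the product law. Expanding the fourth power, we find

$$h_{j-1}\le\tfrac14(2+14\eta)h_j+o(1)\le0.57\,h_j+o(1).$$

By (13) and Markov's inequality, the upper limit of the probability of failure is at most

$$C2^ke^{-ck^2}+(4k/3)^4(0.57)^k.$$

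Now let $k\to\infty$. □

*Proof of Theorem 2* Lemma 1 and Lemma 4 with $I_n=I_0$ give the first claim. Hence $\check w_n\xrightarrow{\mathcal L}\nu$. Theorem 1(a) supplies the uniform integrability needed for the second claim. □

We can now state the result announced in the introduction.

**Corollary 1** *Let $(\hat\theta_m)$ be any sequence of estimators. Let $T(I)$ be $\hat\theta_{|I|}$ applied to $(\xi_i)_{i\in I}$, and take $K\asymp\log^2n$. Under every stationary law for which* (5) *holds and $\beta(g)=O(g^{-a})$ with $a>0$:*

(i) $P(\check\theta_n=\hat\theta_n)\to1$;

(ii) *$\check w_n$ satisfies the PLDI* (4) *for every $L<2a$;*

(iii) *$E[f(\check w_n)]\to\int f\,dN_p(\mu,\Sigma)$ for all $f\in\mathcal C_q$ and $q<2a$.*

*For i.i.d. data, or when $\beta(g)$ decays faster than every power, all $L$ and $q$ are allowed.*

*Proof* At depth $d$, $W(I)$ has the law of $\sqrt{x_d/m_d}\,\hat w_{m_d}$, and $m_d\to\infty$ uniformly in $d$. This gives [A1]. By (5) and stationarity, along any sequence of non-leaf nodes,

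$$R(I)=(1-\sqrt2)\mu+x_d^{-1/2}\sum_{i\in I\setminus(I'\cup I'')}\psi_i+o_p(1).$$

The sum runs over an interval of length $o(x_d)$, so by (5) it is $o_p(\sqrt{x_d})$. This gives [A2]. Lastly, $\bar\beta_n=O(n^{-a}(\log n)^{2+4a})$, so [A3] holds for $q<2a$. □

**Remark 1** The constants in (7) cannot in general be uniform over the model. If $\hat\theta_n$ is sparse, then so is $\check\theta_n$, and sparse estimators have unbounded maximal scaled risk (Leeb and Pötscher 2008). The theorems do apply along any sequence of laws satisfying [A1]–[A3]; see Sect. 3.2. □

**Remark 2** Lemma 4 uses [A2] only through the Gaussian tail of $\nu$ and the relation $P(|R(I_n)|>M_1)\to0$. In the stationary setting, suppose that $\hat w_n$ has a limit law $\nu$. Suppose also that, with probability tending to one, $\hat\theta_n$ is within $3/\sqrt n$ of an estimator satisfying (5) with $\mu=0$. Both properties then hold, because $3(1+\sqrt2)<8\le M_1$. So Corollary 1 remains true with limit $\nu$. After a change of units, $3$ may be replaced by any known constant. □

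### 2.4 Moderate deviations

For independent data the same estimator has the exact Gaussian exponent in its tails.

**Theorem 3** *Assume that $\xi_1,\dots,\xi_n$ are independent and that* [A1] *and* [A2] *hold. If $r_n\to\infty$ and $r_n^2/K\to0$, then $\check w_n/r_n$ obeys the large deviation principle with speed $r_n^2$ and rate function $\Lambda^*$. In particular, if $\Sigma\ne0$,*

$$r_n^{-2}\log P(|\check w_n|>r_n)\to-\frac1{2\lambda_{\max}(\Sigma)}.$$

Since $K/n$ may tend to zero arbitrarily slowly, any zone $o(\sqrt n)$ chosen in advance can be covered.

*Proof* Put $U(I)=V^{0,\kappa_*}(I)$ and $G(I)=\sup|V^{v,\kappa}(I)-U(I)|$, the supremum being over admissible pairs. Both depend only on the data in $I$. By Lemma 3, $|U(I)|$ and $G(I)$ have sub-Gaussian tails, uniformly over nodes and large $n$.

Fix $\delta>0$ and choose $d=d_n$ with $\delta r_n\le2^{d/2}<2\delta r_n$. Then $D-d\to\infty$, and $\lambda_n=r_n2^{-d/2}$ is bounded. By Lemma 4 and uniform integrability, for fixed $t\in\mathbb R^p$ and $s>0$,

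$$\log E[e^{\lambda_nt^\top U(I)}]=\lambda_nt^\top\mu+\tfrac12\lambda_n^2t^\top\Sigma t+o(1),\qquad\log E[e^{\lambda_nsG(I)}]=o(1),$$

uniformly over the nodes of depth $d$. Independence and (9) now give

$$r_n^{-2}\log E[e^{r_nt^\top U(I_0)}]=\tfrac12t^\top\Sigma t+O(\delta)+o(1),$$

$$r_n^{-2}\log E[e^{r_nsG(I_0)}]=O(\delta)+o(1).$$

Letting $\delta\downarrow0$ shows that the two limits are $t^\top\Sigma t/2$ and $0$. As $s$ is arbitrary, Markov's inequality gives $r_n^{-2}\log P(G(I_0)>\delta'r_n)\to-\infty$ for all $\delta'>0$.

On $\mathcal G_n$ we have $|\check w_n-U(I_0)|\le G(I_0)$, while $r_n^{-2}\log P(\mathcal G_n^c)\to-\infty$ by Lemma 1. The result follows from (T2). □

## 3 Examples

In this section $K\asymp\log^2n$.

### 3.1 Sparse-bridge, SCAD and Seamless-$L_0$

Return to (1). Write $\theta_0=(0,\rho_0)\in\mathbb R^{p_0}\times\mathbb R^{p_1}$, where no coordinate of $\rho_0$ is zero. We impose the following conditions on the data.

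- $(X_i,\epsilon_i)$ is stationary, and its β-mixing coefficients decay faster than every power.
- Given $X_i$ and the past, $\epsilon_i$ has mean zero and constant variance $\sigma^2$.
- $E[|X_1|^2]<\infty$, and $C_0=E[X_1X_1^\top]$ is positive definite.

Let $B_0$ be the lower right $p_1\times p_1$ block of $C_0$. The penalty is continuous and nonnegative, vanishes at $0$, and is continuously differentiable away from $0$. We require

$$\mathfrak p_n(x)/n\to0\quad\text{for each }x,\tag{15}$$

$$\mathfrak p_n'/\sqrt n\to\mathfrak q\quad\text{locally uniformly on }\mathbb R\setminus\{0\},\tag{16}$$

$$\inf_{0<|u|\le b}\mathfrak p_n(u/\sqrt n)/|u|\to\infty\quad\text{for each }b>0.\tag{17}$$

Direct substitution verifies (15)–(17) in the following cases.

- **Sparse-bridge** (Radchenko 2005): $\mathfrak p_n(x)=\lambda_n|x|^\gamma$ with $0<\gamma<1$, $\lambda_n/n^{\gamma/2}\to\infty$ and $\lambda_n/\sqrt n\to\lambda_0$. Here $\mathfrak q(x)=\lambda_0\gamma\,\mathrm{sgn}(x)|x|^{\gamma-1}$.
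- **SCAD** (Fan and Li 2001): $\mathfrak p_n$ is even, with $\mathfrak p_n'(x)=n\min\{\lambda_n,(\tau\lambda_n-x)_+/(\tau-1)\}$ for $x>0$, where $\tau>2$, $\lambda_n\to0$ and $\sqrt n\lambda_n\to\infty$. Here $\mathfrak q=0$.
- **Seamless-$L_0$** (Dicker et al. 2013): $\mathfrak p_n(x)=2n\lambda_n\log_2\{1+|x|/(|x|+\tau_n)\}$ with $\lambda_n\to0$, $\sqrt n\lambda_n\to\infty$ and $0<\tau_n=O(n^{-3/2})$. Here $\mathfrak q=0$.

Let $\hat\theta_n$ be a measurable minimizer of (2) over $\mathbb R^p$, set to $0$ when the Gram matrix is singular. Put $\mathfrak q_0=(\mathfrak q(\rho_{0,l}))_{l\le p_1}$.

**Corollary 2** *Under these conditions, $\check\theta_n$ has the same support as $\theta_0$ with probability tending to one. The PLDI of every order holds for $\check w_n$, and all its moments converge to those of $(0,\hat v_0)$, where*

$$\hat v_0\sim N_{p_1}(-B_0^{-1}\mathfrak q_0/2,\ \sigma^2B_0^{-1}).$$

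*If $\mathfrak q_0=0$ and $(X,Y)$ is a copy of $(X_1,Y_1)$ independent of the sample, then*

$$nE[(Y-\check\theta_n^\top X)^2]=n\sigma^2+p_1\sigma^2+o(1).\tag{18}$$

*If in addition $E[|X_1|^{2+\delta}]<\infty$ for some $\delta>0$, then the AIC-type criterion*

$$\sum_{i=1}^n(Y_i-\check\theta_n^\top X_i)^2+2\sigma^2\,\#\{j:\check\theta_{n,j}\ne0\}$$

*estimates the left side of* (18) *with bias $o(1)$.*

*Proof* Put $C_n=n^{-1}\sum_iX_iX_i^\top$ and $\Delta_n=n^{-1/2}\sum_i\epsilon_iX_i$. The ergodic theorem gives $C_n\to C_0$. The martingale central limit theorem gives $\Delta_n\xrightarrow{\mathcal L}N_p(0,\sigma^2C_0)$. The vector $\hat w_n=(\hat u_n,\hat v_n)$ minimizes, over $w=(u,v)$,

$$\mathbb M_n(w)=w^\top C_nw-2\Delta_n^\top w+\sum_k\mathfrak p_n(u_k/\sqrt n)+\Pi_n(v),$$

where $\Pi_n(v)=\sum_l\{\mathfrak p_n(\rho_{0,l}+v_l/\sqrt n)-\mathfrak p_n(\rho_{0,l})\}$.

We have $\mathbb M_n(\hat w_n)\le0$, and $\Pi_n\ge-o(n)$ by (15). Thus $\hat w_n=o_p(\sqrt n)$. By (16), the $\Pi_n$ are uniformly Lipschitz on $\{|v|\le c\sqrt n\}$ for some $c>0$, so in fact $\hat w_n=O_p(1)$.

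The inequality $\mathbb M_n(\hat u_n,\hat v_n)\le\mathbb M_n(0,\hat v_n)$ gives $\sum_k\mathfrak p_n(\hat u_{n,k}/\sqrt n)\le O_p(1)|\hat u_n|$. By (17), $P(\hat u_n=0)\to1$.

Let $\Delta_n^{(\rho)}$ consist of the last $p_1$ coordinates of $\Delta_n$. Since $\Pi_n(v)\to\mathfrak q_0^\top v$ locally uniformly, $\hat v_n$ minimizes $v^\top B_0v-(2\Delta_n^{(\rho)}-\mathfrak q_0)^\top v$ up to $o_p(1)$. Therefore

$$\hat v_n=B_0^{-1}(\Delta_n^{(\rho)}-\mathfrak q_0/2)+o_p(1).$$

This proves (5), and Corollary 1 applies. The left side of (18) equals $n\sigma^2+E[\check w_n^\top C_0\check w_n]$, so (18) follows.

The residual sum of squares is $\sum_i\epsilon_i^2-2\Delta_n^\top\check w_n+\check w_n^\top C_n\check w_n$. Here $\Delta_n$ is bounded in $L^2$, $C_n$ in $L^{1+\delta/2}$, and $\check w_n$ in every $L^q$. So $\Delta_n^\top\check w_n$ and $\check w_n^\top C_n\check w_n$ are uniformly integrable, and both expectations tend to $p_1\sigma^2$. The expected size of the support tends to $p_1$, which proves the last claim. □

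**Remark 3** Bounded non-random designs with $C_n\to C_0$, as in Shimizu (2017), can be treated with i.i.d. centered noise of finite variance. Hoeffding's inequality for sampling without replacement shows that the rows can be ordered so that the normalized Gram matrices of all nodes tend to $C_0$ uniformly. The preceding argument, with the Lindeberg theorem, then applies along every sequence of nodes and gives [A1] and [A2]. Theorems 1 and 2 therefore hold for all $q$. □

### 3.2 Efficient estimators

Let the data be i.i.d. from a law $P$ in an arbitrary model, and let $\theta(P)$ be the parameter of interest.

**Corollary 3** *Suppose that* (5) *holds under $P$ with $\mu=0$ and $\psi_i=\psi(\xi_i)$, where $\psi\in L^2(P)$ is centered. Let $(P_t)$ be differentiable in quadratic mean at $P_0=P$ with score $g$, and let $\theta(P_t)=\theta(P)+t\int\psi g\,dP+o(t)$. Then, for continuous $f$ of polynomial growth,*

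$$E_{P_{1/\sqrt n}}\Big[f\big(\sqrt n\{\check\theta_n-\theta(P_{1/\sqrt n})\}\big)\Big]\to\int f\,dN_p(0,\Sigma).$$

*Proof* We apply Theorem 2 under $P_{1/\sqrt n}$ with $\theta_0=\theta(P_{1/\sqrt n})$. Take nodes of lengths $m$, and pass to a subsequence on which $m/n\to s\in[0,1]$. Le Cam's third lemma gives

$$\sqrt m\,\{T(I_n)-\theta(P)\}\xrightarrow{\mathcal L}N_p\Big(\sqrt s\int\psi g\,dP,\ \Sigma\Big).$$

Recentering at $\theta_0$ yields [A1]. The variable $R(I_n)$ does not involve $\theta_0$ and is $o_p(1)$ under $P$. So [A2] follows by contiguity. □

When $\psi$ is the efficient influence function, the limit is the local asymptotic minimax bound of van der Vaart (1998, Theorem 25.21). Thus, whenever an efficient estimator exists, one estimator attains that bound for all continuous subconvex losses of polynomial growth, with no truncation of the loss.

### 3.3 An asymptotically normal estimator that cannot be repaired

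The next example is in the spirit of Hodges' estimator, whose history is reviewed by Vovk (2009). It shows that no construction can achieve $\eta=0$ in Theorem 1(b), even when $\nu$ is standard normal.

**Proposition 1** *For i.i.d. $N(\theta,1)$ data there is an estimator $\hat\theta_n$ with $\sqrt n(\hat\theta_n-\theta)\xrightarrow{\mathcal L}N(0,1)$ for every $\theta$, and with the following property. If $\sqrt n(\tilde\theta_n-\hat\theta_n)\to0$ in probability for every $\theta$, then for all $\theta$ in a dense $G_\delta$ set,*

$$\limsup_nE_\theta\big[|\sqrt n(\tilde\theta_n-\theta)|^q\big]=\infty\quad\text{for every }q>0.$$

*Proof* Enumerate the rationals as $t_1,t_2,\dots$ and put $z_k=e^{k^2}$. With $\bar\xi_n$ the sample mean, let

$$F_{n,k}=\{z_k\le\sqrt n|\bar\xi_n-t_k|\le z_k+2^{-k}\}.$$

Define $\hat\theta_n=2t_k-\bar\xi_n$ for the smallest $k$ such that $F_{n,k}$ occurs, and $\hat\theta_n=\bar\xi_n$ if there is none.

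We always have $P_\theta(F_{n,k})\le2^{-k}$, and this probability tends to zero if $\theta\ne t_k$. By dominated convergence, with probability tending to one no $F_{n,k}$ with $t_k\ne\theta$ occurs. If $\theta=t_k$, the remaining reflection changes the sign of a standard normal variable on a symmetric set, which preserves its law. This proves asymptotic normality.

Fix $k$ and put $\theta_n=t_k+z_k/\sqrt n$. Under $\theta_n$, the event $\{0\le\sqrt n(\bar\xi_n-\theta_n)\le2^{-k}\}$ has probability at least $2^{-k}/3$. By contiguity with $t_k$, on this event we have $\sqrt n(\hat\theta_n-\theta_n)\le-2z_k$ and $\sqrt n|\tilde\theta_n-\hat\theta_n|<1$, apart from a set of probability $o(1)$. Hence $t_k$ lies in the closure of

$$O_k=\big\{\theta:\ P_\theta(\sqrt n|\tilde\theta_n-\theta|>z_k)>2^{-k-2}\text{ for some }n\ge k\big\}.$$

Each $O_k$ is open by Fatou's lemma. By Baire's theorem, $\bigcap_l\bigcup_{k\ge l}O_k$ is a dense $G_\delta$ set. The conclusion holds on this set because $z_k^q2^{-k-2}\to\infty$. □

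### 3.4 Slowly mixing noise

Finally, no estimator can improve on the range $q<2a$ in Corollary 1(iii).

**Proposition 2** *For each $a>0$ there is a location model with bounded, centered, stationary noise and $\beta(g)=O(g^{-a})$ that has the following properties. Some estimator satisfies* (5) *under every law of the model. If $q\ge2a$, no estimator has, under every law, both a normal $\sqrt n$-limit and convergence of the $q$th absolute moment to that of the limit.*

*Proof* For $i\in\mathbb Z$ take mutually independent variables: $e_i$ uniform on $[-1/4,1/4]$, symmetric signs $s_i$, and positive integers $\ell_i$ with $P(\ell_i>k)=(k+1)^{-a-1}$. Put $J_t=s_{i(t)}$, where

$$i(t)=\min\{i\le t:i+\ell_i>t\}.$$

The minimum is finite by the Borel–Cantelli lemma. The model consists of the laws $P_\theta^0$ of $(\theta+e_t)$ and $P_\theta^1$ of $(\theta+e_t+J_t)$, for $\theta\in\mathbb R$.

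Restricting the minimum to $i\ge1$ makes $(J_t)_{t\ge g}$ independent of all variables with index at most $0$. This restriction changes the sequence with probability at most $\sum_{k\ge g}P(\ell_0>k)=O(g^{-a})$. Hence $\beta(g)=O(g^{-a})$.

If the sample range is at most $1$, estimate $\theta$ by the sample mean. Otherwise use the mean of $\xi_i-\mathrm{sgn}(\xi_i-\text{midrange})$. Under $P^1_\theta$, both signs of $J_t$ occur with probability tending to one, by ergodicity. So under either law the estimator equals $\theta+n^{-1}\sum_ie_i$ with probability tending to one, and (5) holds.

Suppose that some $i\le0$ has $i+\ell_i>n$ and $s_i=1$, while every other $j\le0$ has $j+\ell_j\le1$. Then $J_1=\dots=J_n=1$. These events are disjoint for different $i$, so

$$P(J_1=\dots=J_n=1)\ge\frac12\Big\{\prod_{k\ge1}P(\ell_0\le k)\Big\}\sum_{k\ge n}P(\ell_0>k)\ge cn^{-a}.$$

Given $J_1=\dots=J_n=1$, a sample from $P_0^1$ has the law $P_1^0$. Any estimator $\tilde\theta_n$ that is consistent under $P_1^0$ therefore satisfies

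$$E_{P_0^1}\big[|\sqrt n\tilde\theta_n|^q\,1(|\tilde\theta_n|>1/2)\big]\ge\{c+o(1)\}2^{-q}n^{q/2-a}.$$

For $q\ge2a$ this rules out uniform integrability of $|\sqrt n\tilde\theta_n|^q$, which the two asserted convergences would imply. □
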